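# Quantum Examples Can Make a Class Online Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan and Tewari [3] introduced a classical and a quantum model of online learning in which an adaptive adversary provides a distribution in each round. With finitely many labels, the two models have the same learnable classes. We show that this fails with countably many labels. There is a class of multiclass Littlestone dimension 2 on which every classical learner has worst-case regret $T$, the largest possible, while a quantum learner has regret $O(\sqrt T\log^{3/2}T)$. The quantum bound holds for arbitrary distributions, even against an adversary that knows the learner's entire state. We also identify the source of every separation of this kind. A class is quantum learnable if and only if it is classically learnable when the draws are hidden from the adversary. Against a fully informed adversary, learners without quantum memory learn exactly the classically learnable classes.

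## 1 Introduction

A quantum example, as defined by Bshouty and Jackson [1], replaces a random labeled point by a superposition of labeled points. Arunachalam and de Wolf [2] showed that, when the distribution is arbitrary, such examples save only a constant factor in batch learning of Boolean functions. Mohan and Tewari [3], building on [4], carried the comparison to online learning. Their adversary picks a distribution in each round, and the learner receives either a draw from it or the corresponding quantum example. For a finite number $k$ of labels, their results give two conclusions:

1. A class is learnable from quantum examples if and only if it is learnable from classical examples.
2. In both models, learnability is equivalent to finite multiclass Littlestone dimension.

Their agnostic upper bounds grow with $k$, and they ask for the tight quantum regret as $k\to\infty$. A later survey [5] asks whether the classical and quantum complexities agree up to constants. We ask a more basic question: *do the two models even have the same learnable classes?*

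They do not, and both conclusions above fail for countably many labels. To our knowledge, this is the first distribution-free setting in which replacing classical examples by quantum ones makes an unlearnable class learnable.

### 1.1 Our Contributions

Tables 1 and 2 summarize our results, all of which concern the agnostic setting. Our contributions are:

- constructing a class $\mathcal H^\star$ of dimension 2 on which the classical minimax regret is exactly $T$ (Theorem 3.3), and showing that no class of smaller dimension is unlearnable (Theorem 3.4),
- giving a quantum learner for $\mathcal H^\star$ with nearly optimal regret (Theorem 4.2),
- proving that quantum learnability equals classical learnability with hidden draws, and that quantum memory is needed for any separation against a fully informed adversary (Theorem 4.4), and
- showing that against such an adversary, nearly optimal regret on $\mathcal H^\star$ requires storing quantum data for $\tilde\Omega(\sqrt T)$ rounds (Corollary 4.5).

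| Classical (input-based) | Classical (distribution-based) | Quantum |
|---|---|---|
| $\Theta(\sqrt T)$ [7, 8] | $T$ **(Thm. 3.3)** | $\Omega(\sqrt T)$ [3]; $O(\sqrt T\log^{3/2}T)$ **(Thm. 4.2)** |

*Table 1: Minimax expected regret for $\mathcal H^\star$. New results are marked in bold.*

| Learner | Black-box adversary | White-box adversary |
|---|---|---|
| Classical examples | $\mathsf Q$ | $\mathsf C$ |
| Quantum examples, no quantum memory | $\mathsf Q$ | $\mathsf C$ |
| Quantum examples, quantum memory | $\mathsf Q$ | $\mathsf Q$ |

*Table 2: The family of learnable classes in each setting (Theorem 4.4). The inclusion $\mathsf C\subsetneq\mathsf Q$ is strict.*

**Notes on Tables 1 and 2.**

- $\mathsf C$ and $\mathsf Q$ are the families learnable in the classical distribution-based model and in the quantum model of [3].
- A black-box adversary sees only the learner's past hypotheses. A white-box adversary also sees all past classical examples, coin tosses and measurement outcomes.
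- The classical adversary of [3] sees the draws, whereas its quantum adversary does not see measurement outcomes. The last column of Table 2 shows that the separation survives when this asymmetry is removed.

### 1.2 Related Works

**Online Multiclass Learning.** In the usual input-based model, finite multiclass Littlestone dimension $d$ characterizes agnostic learnability for every label space [6]. The optimal regret there is $\Theta(\sqrt{dT})$ for $T\ge d$ [7, 8]. Hanneke et al. [6] also showed that online uniform convergence can fail at dimension 1, which [3] identifies as an obstacle to its proof method. That failure alone does not prevent learning from distributions, by Theorem 3.4.

**Advantages of Quantum Examples.** Known sample advantages include a quadratic one given the state-preparation circuit [9] and an exponential one at large error [10]. These concern the amount of data needed, and not which classes are learnable.

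**Fully Informed Adversaries.** The idea of postponing measurements to defeat an adversary that knows everything is due to Ben-Or and Hassidim [11], in Byzantine agreement; see also [12]. Lemma 4.1 is their idea in our setting. The terms black-box and white-box come from streaming [13].

**Privacy and Secret Sharing.** Our class uses a one-time-pad scheme of the kind found in evolving secret sharing [14]. Like the attacks of Hardt and Ullman [15], our adversary encrypts under keys that lie outside the learner's sample. Giving each hypothesis a label of its own is a standard device [8, 16]. Moran, Shlimovich and Yan [17] use it to obtain a class of dimension 2 that is not privately PAC learnable, and they use the same structure of dimension-1 classes as Theorem 3.4. Our upper bound uses differential privacy to control adaptivity [18, 19], together with the exponential mechanism [20] and a monitor argument in the style of [21].

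### 1.3 Organization

Section 2 defines the models and states two standard tools. Section 3 constructs $\mathcal H^\star$ and studies classical learners. Section 4 derives the separation and the equivalences of Table 2. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

The instance space $\mathcal X$ and label space $\mathcal Y$ are countable, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. For an example $z=(x,y)$ and a distribution $D$ on examples, write
$$\mathcal L_I(h,z)=\mathbf 1[h(x)\ne y],\qquad \mathcal L_P(h,D)=\mathbb E_{z\sim D}\,\mathcal L_I(h,z).$$

Consider a complete binary tree with an instance at each internal node and two different labels on the edges leaving it. The tree is *shattered* if every root-to-leaf path is consistent with some $h\in\mathcal H$. The *multiclass Littlestone dimension* $\mathrm{mcLdim}(\mathcal H)$ is the supremum of the depths of shattered trees. A shattered tree of depth $d$ forces every deterministic input-based learner to make $d$ mistakes on some realizable sequence.

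### 2.2 Online Learning Frameworks

The horizon $T$ is known. Round $t$ proceeds as follows.

1. The learner chooses $h_t:\mathcal X\to\mathcal Y$. Simultaneously, the adversary chooses a distribution $D_t$ on $\mathcal X\times\mathcal Y$.
2. A classical learner receives $z_t=(x_t,y_t)\sim D_t$. A quantum learner receives one copy of $\sum_z\sqrt{D_t(z)}\,|z\rangle$.

The regret is
$$\mathcal R_P=\sum_{t=1}^T\mathcal L_P(h_t,D_t)-\inf_{h\in\mathcal H}\sum_{t=1}^T\mathcal L_P(h,D_t).$$
A class is *learnable* if there are learners, one for each $T$, whose worst-case expected regret is $o(T)$. Both players may randomize and are computationally unbounded. The learner's measurements and random choices have countably many outcomes.

**Definition 2.1 (Adversaries).** When choosing $D_t$, a *black-box* adversary knows the learner's algorithm, its own past choices, and $h_1,\dots,h_{t-1}$. A *white-box* adversary also knows all classical data that the learner received or produced before round $t$.

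A white-box adversary prepared every quantum example and saw every measurement outcome. It can therefore compute the exact state of a quantum learner at the start of each round.

**Definition 2.2 (Memoryless learner).** A quantum learner is *memoryless* if it carries only classical data from one round to the next.

Given all classical data produced before an example arrives, a memoryless learner acts on that example by a POVM determined by those data.

**Remark 1 (Relation to [3]).** The quantum adversary of [3, Definition 5.2] is black-box. The classical adversary of [3, Definition 4.4] sees past hypotheses and draws, but not the learner's coins. This gives the same minimax regret as a white-box adversary. Indeed, a classical learner can draw $h_t$ in one step from its conditional law given $h_1,z_1,\dots,h_{t-1},z_{t-1}$. This preserves the law of the play and leaves no other data to reveal.

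### 2.3 Probability Theory Basics

An *expert* $\xi$ proposes a function $\xi_t:\mathcal X\to\mathcal Y$ determined by the history before round $t$. Given $N$ experts, *exponential weights with rate $\lambda$* draws a fresh expert in round $t$, with probability proportional to $\exp(-\lambda\sum_{i<t}\mathcal L_I(\xi_i,z_i))$, and plays its proposal.

**Lemma 2.3 (Experts).** *Against any adversary, exponential weights satisfies*
$$\mathbb E\Big[\sum_t\mathcal L_P(h_t,D_t)-\min_\xi\sum_t\mathcal L_P(\xi_t,D_t)\Big]\le\frac{\ln N}{\lambda}+\frac{\lambda T}{8}+\sqrt{\frac{T\ln N}{2}}.$$

*Proof.* On every sequence, the weighted average loss on $z_1,\dots,z_T$ exceeds the loss of the best expert by at most $\ln N/\lambda+\lambda T/8$ [22, Theorem 2.2]. The drawn expert is independent of $z_t$ given the past. Hence the weighted average loss has expectation $\mathbb E\sum_t\mathcal L_P(h_t,D_t)$.

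For each $\xi$, the terms $\mathcal L_I(\xi_t,z_t)-\mathcal L_P(\xi_t,D_t)$ are martingale differences with conditional range of length 1. By Hoeffding's lemma, the expected maximum of the $N$ sums is at most $\sqrt{T\ln N/2}$. ∎

Call two laws $P,P'$ *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for all events $A$.

**Lemma 2.4 (Advanced composition; [23], [24, Theorem 3.20]).** *Consider two sequential random processes. Given any common history, suppose that their next steps have identical laws, except at up to $q$ steps, where the laws are $(\epsilon_0,\delta_0)$-close. Then, for every $\delta'\in(0,1)$, the laws of the full histories are $(\epsilon,q\delta_0+\delta')$-close, where*
$$\epsilon=\epsilon_0\sqrt{2q\ln(1/\delta')}+q\epsilon_0(e^{\epsilon_0}-1).$$

## 3 Classical Online Learning

### 3.1 A secret-sharing class

Each hypothesis in our class has a secret and a set of active users. Two active users of different levels can recover the secret together. The inactive users learn nothing about it, even if they all cooperate.

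**Definition 3.1 (The class $\mathcal H^\star$).** For $n\ge2$, a *user* is a pair $u\in[n]\times[n]$. Its *level* $|u|$ is its first coordinate. A *name* is a tuple $a=(n,s,r,V)$ consisting of a *secret* $s\in\mathbb Z_n^n$, a *pad* $r_u\in\mathbb Z_n^n$ for each user, and a set $V$ of *active* users. The *share* of any user $u$ is
$$x(a,u)=\big(n,\ u,\ r_u,\ \{(v,\,s+r_v):v\in V,\ |v|<|u|\}\big).$$
Let $\mathcal X$ be the set of all shares. Let $\mathcal Y$ consist of the nonnegative integers and all names. Identifying $\mathbb Z_n$ with $\{0,\dots,n-1\}$, define
$$h_a(x)=\begin{cases}s_{|u|}&\text{if }x=x(a,u)\text{ for some }u\in V,\\ a&\text{otherwise.}\end{cases}$$
The class $\mathcal H^\star$ consists of all $h_a$.

Two shares $(n,u,p,C)$ and $(n,u',p',C')$ with $(u,c)\in C'$ are said to *decode* to $c-p$. A pair of shares decodes to at most one vector. For $s\in\mathbb Z_n^n$, let $g_s$ map each share $(n,u,\cdot,\cdot)$ to $s_{|u|}$, and shares with a different $n$ to 0. For every name $a=(n,s,r,V)$ we have:

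- **(P1)** The shares of two active users of different levels decode to $s$.
- **(P2)** If $h_a(x)$ is an integer, then $g_s(x)=h_a(x)$.

**Lemma 3.2.** $\mathrm{mcLdim}(\mathcal H^\star)\le2$.

*Proof.* We describe a learner that makes at most two mistakes on a sequence labeled by $h_a$. It predicts 0 in the first round. Once it sees a name, it knows $a$ and makes no further mistakes.

Suppose that the first label is an integer, so that the first instance is the share of an active user $u$. On a later share $x$ of level $|u|$, the learner repeats the first label. If $x$ and the first share decode to some $s'$, it predicts $g_{s'}(x)$. Otherwise it predicts 0. By (P1) and (P2), it is correct whenever $h_a(x)$ is an integer. Thus any mistake after the first round reveals $a$. ∎

### 3.2 Adversary sees the draws

A share depends only on which users of lower levels are active. The adversary can therefore decide whether a user is active after seeing whether that user was drawn.

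**Theorem 3.3 (Lower bound on the expected regret in the classical model).** *For every $n\ge\max\{T,2\}$, there is an adversary that observes only the draws and forces*
$$\mathbb E[\mathcal R_P]\ge(1-2/n)\,T$$
*on every classical learner for $\mathcal H^\star$. Hence the minimax regret is exactly $T$.*

*Proof.* The adversary draws $s$ and all pads independently and uniformly, and sets $V_0=\emptyset$. In round $t$, it puts $a_t=(n,s,r,V_{t-1})$. It lets $D_t$ be uniform on the $n$ examples $(x(a_t,u),s_t)$ with $|u|=t$. After seeing the drawn user $u_t$, it sets
$$V_t=V_{t-1}\cup\{u:|u|=t,\ u\ne u_t\}.$$

Let $a=(n,s,r,V_T)$. For $|u|=t\le T$ we have $x(a,u)=x(a_t,u)$. So $h_a$ errs on exactly one point in the support of $D_t$, and its total loss is $T/n$.

The users $u_1,\dots,u_T$ are independent of $(s,r)$. Condition on them. The instances $x_1,\dots,x_T$ are then functions of $(r_{u_t})_{t\le T}$ and $(s+r_v)_{v\in V_T}$. No $u_t$ lies in $V_T$, so these vectors are jointly independent of $s$.

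It follows that $s_t$ is uniform given the learner's coins, the instances, and the earlier labels $s_1,\dots,s_{t-1}$. Therefore
$$\mathbb E\,\mathcal L_P(h_t,D_t)=\mathbb P[h_t(x_t)\ne s_t]=1-1/n.$$
Summing over $t$ gives the bound. The last claim follows by letting $n\to\infty$. ∎

The best hypothesis in this proof has arbitrarily small total loss. By contrast, when that loss is exactly zero, a classical learner achieves expected total loss $O(1)$ [3, Theorem 4.13]. The next theorem shows that the dimension of $\mathcal H^\star$ is exactly 2 and is as small as possible.

**Theorem 3.4 (Upper bound on the expected regret at dimension one).** *If $\mathrm{mcLdim}(\mathcal H)\le1$ and $T\ge2$, some classical learner has expected regret $O(\sqrt{T\log T})$ against every white-box adversary.*

*Proof.* At each $x$, at most one label is taken by two distinct hypotheses, since otherwise a tree of depth 2 is shattered. Let $f(x)$ be that label, or any label if there is none. The sets $Z_h=\{(x,h(x)):h(x)\ne f(x)\}$ are then pairwise disjoint.

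Expert $i\in[T]$ plays $f$ through round $i$. Afterwards it plays $h$ if $z_i\in Z_h$, and $f$ if there is no such $h$. Let $\tau_h$ be the first round with $z_t\in Z_h$, or $T$ if there is none. The total loss of expert $\tau_h$ exceeds that of $h$ by at most
$$M_h=\sum_tp_t,\qquad p_t=\mathbf 1[t\le\tau_h]\,D_t(Z_h).$$

Here $p_t$ is the conditional probability, just before $z_t$ is drawn, that $Z_h$ is first hit in round $t$. So $\sum_{t\ge i}p_t$ has conditional expectation at most 1 just before $z_i$ is drawn. Consequently,
$$\mathbb E M_h^2\le2\,\mathbb E\sum_ip_i\sum_{t\ge i}p_t\le2\,\mathbb E\sum_iD_i(Z_h).$$
Summing over the disjoint sets $Z_h$ gives $\mathbb E\sum_hM_h^2\le2T$, and hence $\mathbb E\sup_hM_h\le\sqrt{2T}$. Now apply Lemma 2.3 with $\lambda=\sqrt{\ln T/T}$. ∎

### 3.3 Adversary does not see the draws

A black-box adversary can still try to infer the draws from the hypotheses. To prevent this, our learner adopts a predictor only when many pairs of examples point to it. It also makes every choice in a way that depends only slightly on any one example.

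**Theorem 3.5 (Upper bound on the expected regret with hidden draws).** *For $T\ge3$, some classical learner for $\mathcal H^\star$ has expected regret $O(\sqrt T\log^{3/2}T)$ against every black-box adversary.*

**Colors and scores.** We color some unordered pairs of examples by predictors:

- If both labels are the same name $a$, the color is $h_a$.
- If both labels are the same integer $c$, the color is the constant function $\bar c$.
- If the labels are different integers and the shares decode to $s$, the color is $g_s$.

Given $z_1,\dots,z_t$, let $G_f$ be the graph on $[t]$ that joins $i\ne j$ when the pair $z_i,z_j$ has color $f$. The *score* of $f$ is the largest minimum degree of a nonempty subgraph of $G_f$, and is 0 when $t=0$. Scores have two properties.

- **(S1)** Replacing one example changes each score by at most 1. Appending an example does not decrease any score.
- **(S2)** For $j\ge1$, fewer than $T^2/j^2$ colors have score at least $j$.

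For (S1), note that a replacement affects only the edges at one vertex. For (S2), note that a score of at least $j$ requires at least $j^2/2$ edges, and that the graphs $G_f$ are edge-disjoint.

**The learner.** Set
$$\lambda=\frac1{10\sqrt{T\ln T}},\qquad m=\frac{4\ln T}{\lambda},\qquad\text{so that }e^{\lambda m}=T^4\text{ and }m\ge\sqrt T.$$
The learner keeps a list $f_1,f_2,\dots$ of at most $T$ colors, initially empty. A *lottery* picks an outcome with probability proportional to its weight. The outcome STOP has weight $T^8$, and each unlisted color of score $j\ge1$ has weight $e^{\lambda j}$.

There are $N=(T+1)^3$ experts $\xi=(i_1,i_2,i_3)\in[T+1]^3$. In round $t$, expert $\xi$ proposes the last of $f_{i_1},f_{i_2},f_{i_3}$, in this order, that exists at the start of the round. It proposes $\bar0$ if none exists. Round $t$ has two steps:

1. Choose $h_t$ by exponential weights with rate $\lambda$.
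2. Receive $z_t$. Run lotteries using the scores on $z_1,\dots,z_t$, appending each chosen color to the list. End the round when STOP is chosen or the list has $T$ entries.

At most $2T$ lotteries are run in total.

We first show that some expert is correct on nearly all the draws on which a given hypothesis is correct. Write
$$F(h,\xi)=\big|\{t:h(x_t)=y_t\ne\xi_t(x_t)\}\big|.$$

**Lemma 3.6 (The experts cover the draws).** *With probability at least $1-4/T$, every $h\in\mathcal H^\star$ satisfies $\min_\xi F(h,\xi)\le9m+5$.*

*Proof.* Call a lottery *bad* if it picks a color of score below $m$, or picks STOP while an unlisted color has score above $3m$. By (S2), this has conditional probability at most
$$T^2\cdot T^4/T^8+T^8/T^{12}\le2T^{-2}.$$
So with probability at least $1-4/T$, no lottery is bad. Assume this.

Every listed color has final score at least $m$. By (S2), the list never reaches $T$ entries. Thus every round ends with STOP, and at that moment every unlisted color has score at most $3m$.

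Let $\tau(f)$ be the round in which $f$ is listed, or $T$ if it never is. Then $f$ has score at most $3m$ on the examples before round $\tau(f)$. It is available to the experts in all rounds after $\tau(f)$.

Fix $a=(n,s,r,V)$. Let $I$ be the set of rounds $t<\tau(g_s)$ in which $y_t=h_a(x_t)$ and this label is an integer. Let $c$ be a most frequent label in $I$, with $c=0$ if $I$ is empty. We have three bounds.

- At most $3m$ rounds of $I$ have a label other than $c$. Indeed, by (P1), any two rounds of $I$ with different labels are adjacent in $G_{g_s}$. The minimum degree on $I$ is therefore at least the number of such rounds.
- At most $3m+1$ rounds before $\tau(\bar c)$ have label $c$, since they form a clique in $G_{\bar c}$.
- At most $3m+1$ rounds before $\tau(h_a)$ have label $a$, since they form a clique in $G_{h_a}$.

Let $\xi$ point to $\bar c$, $g_s$ and $h_a$, in that order, using index $T+1$ for a color that is never listed. Every round $t$ counted by $F(h_a,\xi)$ satisfies $t\le\tau(h_a)$. At most $3m+2$ of these rounds have label $a$.

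In the remaining rounds the label is an integer, so $t\le\tau(g_s)$ by (P2). At most $3m+1$ of them have a label other than $c$. Those with label $c$ also satisfy $t\le\tau(\bar c)$, so there are at most $3m+2$ of them. The total is at most $9m+5$. ∎

It remains to pass from the draws to the distributions. Let $h^\star\in\mathcal H^\star$ be a function of $D_1,\dots,D_T$ whose total loss is within 1 of the infimum. For the analysis only, draw an expert $\hat\xi$ after round $T$ with probability proportional to $\exp(-\lambda F(h^\star,\xi))$. Put
$$A_t=\{(x,y):h^\star(x)=y\ne\hat\xi_t(x)\}.$$

**Lemma 3.7 (From draws to distributions).** *Against a black-box adversary, every $t$ satisfies*
$$\mathbb E\,D_t(A_t)\le3\,\mathbb P[z_t\in A_t]+2/T.$$

*Proof.* In round $t$, draw two independent examples $z,z'\sim D_t$. Process $P$ uses $z$ as $z_t$, both in the learner and in the choice of $\hat\xi$. Process $P'$ uses $z'$.

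In both processes, the history records the adversary's coins and distributions, the pair $(z,z')$, all other draws, the experts drawn, the lottery outcomes, and $\hat\xi$. A common history determines the same list, expert proposals and hypotheses in both. Since the adversary is black-box, its steps have identical laws. So do the draws of examples.

The remaining steps are at most $3T+1\le4T$ in number. In each, the two processes use example sequences that differ in at most one entry. For a draw of an expert, including $\hat\xi$, every weight changes by a factor of at most $e^\lambda$. The two laws are therefore $(2\lambda,0)$-close.

For a lottery, let $W,W'\ge T^8$ be the two total weights. By (S1), an outcome that is possible in both processes has weights within a factor $e^\lambda$. An outcome that is possible in only one has score 1 there. By (S2), such outcomes have total weight at most $e^\lambda T^2\le2T^2$, and hence total probability at most $2T^{-6}$. It follows that $W'/W$ and $W/W'$ are at most $e^\lambda+2T^{-6}$. The two probabilities of each common outcome are thus within a factor $e^{2\lambda}+4T^{-6}$. So the two laws are $(2\lambda,6T^{-6})$-close.

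Apply Lemma 2.4 with $q=4T$ and $\delta'=1/T$. This gives
$$\epsilon\le2\lambda\sqrt{8T\ln T}+32T\lambda^2<1,\qquad q\delta_0+\delta'=24T^{-5}+T^{-1}\le2/T.$$
The set $A_t$ is the same function of the history in both processes, so
$$P'[z\in A_t]\le3\,P[z\in A_t]+2/T.$$
In $P'$ the example $z$ is never used, so the left side equals $\mathbb E\,D_t(A_t)$. In $P$ we have $z=z_t$. ∎

*Proof of Theorem 3.5.* The law used to draw $\hat\xi$ has entropy at most $\ln N$. Under this law, the mean of $F(h^\star,\hat\xi)$ is therefore at most $\min_\xi F(h^\star,\xi)+\ln N/\lambda$. Since $F\le T$, Lemma 3.6 gives
$$\mathbb E\,F(h^\star,\hat\xi)\le9m+9+\ln N/\lambda.$$
Also, $\mathcal L_P(\hat\xi_t,D_t)\le\mathcal L_P(h^\star,D_t)+D_t(A_t)$. Summing over $t$ and applying Lemma 3.7, we obtain
$$\mathbb E\Big[\min_\xi\sum_t\mathcal L_P(\xi_t,D_t)-\inf_{h}\sum_t\mathcal L_P(h,D_t)\Big]\le3\,\mathbb E\,F(h^\star,\hat\xi)+3.$$
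Adding the bound of Lemma 2.3 yields $\mathbb E[\mathcal R_P]=O(m)=O(\sqrt T\log^{3/2}T)$. ∎

## 4 Quantum Online Learning

### 4.1 Upper Bound and Separation

A classical learner cannot keep its examples from a white-box adversary. A quantum learner can achieve the same effect as secrecy by leaving them unmeasured.

**Lemma 4.1 (Deferred measurement; cf. [11]).** *If a quantum learner has expected regret at most $\rho$ against all black-box adversaries, then some quantum learner has expected regret at most $\rho$ against all white-box adversaries.*

*Proof.* Treat coin tosses as measurements of ancillas. Replace each measurement, with measurement operators $K_o$, by the isometry
$$|\psi\rangle\mapsto\sum_oK_o|\psi\rangle\otimes|o\rangle.$$
Control later operations on the new register. In round $t$, compute $h_t$ reversibly into a fresh register and measure only that register.

The outcome registers serve only as controls in the standard basis. Measuring them would commute with all later operations, so leaving them unmeasured does not change the law of the play against a black-box adversary. The only classical data that the new learner produces are its hypotheses. For this learner, every white-box adversary is therefore black-box. ∎

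**Theorem 4.2 (Upper bound on the expected regret in the quantum model).** *For $T\ge3$, some quantum learner for $\mathcal H^\star$ has expected regret $O(\sqrt T\log^{3/2}T)$ against every white-box adversary. In particular, $\mathcal H^\star\in\mathsf Q\setminus\mathsf C$.*

*Proof.* Measure each example in the standard basis and run the learner of Theorem 3.5. This gives the bound against black-box adversaries. Then apply Lemma 4.1. Theorem 3.3 shows that $\mathcal H^\star\notin\mathsf C$. ∎

**Remark 2 (Finite classes).** Fixing one $n\ge5$ in Definition 3.1 gives a finite class whose instances and labels have $O(n^3\log n)$ bits. Both proofs apply to it unchanged. A classical learner needs more than $n$ rounds to reach average regret $1/2$, whereas the quantum learner needs a number of rounds independent of $n$. Scores can be computed by repeatedly deleting a vertex of minimum degree. After its sampling probabilities are rounded, the quantum learner is thus a circuit of size $\mathrm{poly}(n,T)$.

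### 4.2 Classical Simulation

We now show that every separation arises in this way. The idea is to dilute an example with a decoy whose label is random. No learner can predict the decoy, and averaging over it destroys the coherence of the quantum example.

**Theorem 4.3 (Classical simulation of quantum online learners).** *Let $\mathcal Y$ be infinite, let $\rho>0$, and let $Q$ be a quantum learner for $\mathcal H$.*

*(a) If $Q$ has expected regret at most $\rho$ against all black-box adversaries, then some classical learner has expected regret at most $2\sqrt{\rho T}+1$ against all black-box adversaries.*

*(b) If $Q$ is memoryless and has expected regret at most $\rho$ against all white-box adversaries, then some classical learner has expected regret at most $2\sqrt{\rho T}+1$ against all white-box adversaries.*

*Proof.* We may assume that $\rho<T$. Set $\epsilon=\sqrt{\rho/T}$. Fix $K$ *decoy* examples with a common instance and distinct labels, where $K$ will be large. Let $\mu$ be the uniform mixture of their basis states.

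The classical learner $C$ simulates $Q$ and plays its hypotheses. In round $t$, it tosses a coin $b_t$ that equals 1 with probability $\epsilon$. It gives $Q$ the state $|z_t\rangle$ if $b_t=1$, and $\mu$ otherwise. Since $C$ knows these states, it can sample all measurement outcomes.

Fix an adversary $\mathcal A$ for $C$. In case (a), $\mathcal A$ sees the hypotheses. In case (b), by Remark 1, it suffices to let $\mathcal A$ see the hypotheses and the draws.

*Step 1: reduction to a sequence of examples.* Let $z_t'\sim D_t$ be a further independent draw that neither player uses. Put $w_t=z_t$ if $b_t=1$, and $w_t=z_t'$ otherwise. Define
$$R=\sum_t\mathcal L_I(h_t,w_t)-\inf_{h\in\mathcal H}\sum_t\mathcal L_I(h,w_t).$$
Given the past, $h_t$ and $D_t$, the example $w_t$ has law $D_t$ and is independent of $b_t$. Hence $\mathbb E\,\mathcal L_I(h_t,w_t)=\mathbb E\,\mathcal L_P(h_t,D_t)$.

Given the whole play, each $z_t'$ still has law $D_t$. For every $h$, the conditional expectation of $\sum_t\mathcal L_I(h,w_t)$ is therefore at most $\sum_tb_t+\sum_t\mathcal L_P(h,D_t)$. Taking the infimum over $h$, we find that in the game between $C$ and $\mathcal A$,
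$$\mathbb E[\mathcal R_P]\le\mathbb E[R]+\epsilon T.\tag{1}$$
Moreover, given $w_t=w$ and averaging over $b_t$, the state handed to $Q$ is
$$\omega(w)=\epsilon|w\rangle\langle w|+(1-\epsilon)\mu.$$

*Step 2: an adversary for $Q$.* The adversary $\mathcal B$ simulates $\mathcal A$. When $\mathcal A$ chooses $D_t$, it draws $w_t\sim D_t$ and a uniform decoy $j_t$. It plays the distribution $\epsilon\delta_{w_t}+(1-\epsilon)\delta_{j_t}$ and never uses $j_t$ again. It then forwards $h_t$ to $\mathcal A$.

In case (b), $\mathcal B$ must also report a draw to $\mathcal A$. Being white-box, it knows the POVM element $M$ of the outcome that $Q$ obtained. With probability
$$\frac{\epsilon\langle w_t|M|w_t\rangle}{\operatorname{tr}(M\,\omega(w_t))}$$
it reports $w_t$, and otherwise it reports a fresh draw from $D_t$. We read $0/0$ as 0. By Bayes' rule, this ratio is the conditional probability that $b_t=1$ in the game of Step 1.

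In both cases, if $Q$ received $\omega(w_t)$ in place of the example from $\mathcal B$, then $(h_t,w_t)_{t\le T}$ would have exactly the law it has in Step 1.

*Step 3: the two states are close.* For a decoy $j\ne w$, the quantum example is
$$|\phi_j\rangle=\sqrt\epsilon\,|w\rangle+\sqrt{1-\epsilon}\,|j\rangle.$$
Define $|\phi_j\rangle$ by this formula for all decoys. Let $|\nu\rangle=K^{-1}\sum_j|j\rangle$, which has norm $K^{-1/2}$. Then
$$\frac1K\sum_j|\phi_j\rangle\langle\phi_j|=\omega(w)+\sqrt{\epsilon(1-\epsilon)}\,\big(|w\rangle\langle\nu|+|\nu\rangle\langle w|\big).$$
The last term has trace norm at most $K^{-1/2}$. If $w$ is itself a decoy, correcting the term $j=w$ adds at most $1/K$. So the example from $\mathcal B$, averaged over $j_t$, is within trace distance $K^{-1/2}$ of $\omega(w_t)$.

Replacing one round at a time, the laws of $(h_t,w_t)_{t\le T}$ in the two games differ by at most $TK^{-1/2}$ in total variation. Since $|R|\le T$, the two expectations of $R$ differ by at most $2T^2K^{-1/2}$.

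*Step 4: the guarantee of $Q$.* Every hypothesis has loss at most 1 on a decoy. The regret of $Q$ against $\mathcal B$ is therefore at least
$$\epsilon R-\sum_t\big(1-\mathcal L_I(h_t,j_t)\big).$$
Each $h_t$ is correct on at most one decoy and is independent of $j_t$. Hence $\epsilon\,\mathbb E[R]\le\rho+T/K$ in this game. Together with Step 3 and (1), this bounds the expected regret of $C$ by
$$\frac{\rho+T/K}{\epsilon}+\frac{2T^2}{\sqrt K}+\epsilon T.$$
For large $K$, this is at most $2\sqrt{\rho T}+1$. ∎

### 4.3 Learnability and Quantum Memory

**Theorem 4.4 (The learnable classes in the six settings).** *The families of learnable classes are those shown in Table 2, and $\mathsf C\subsetneq\mathsf Q$.*

*Proof.* By Remark 1, the top right entry is $\mathsf C$ and the bottom left entry is $\mathsf Q$. Moving down or left in the table can only enlarge the family, because a quantum learner can measure in the standard basis and a white-box adversary can ignore information. The bottom right entry is $\mathsf Q$ by Lemma 4.1.

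Suppose that $\mathcal Y$ is infinite. Theorem 4.3(a) shows that the top left entry contains $\mathsf Q$. Theorem 4.3(b) shows that the middle right entry is contained in $\mathsf C$. This determines all entries.

Suppose that $\mathcal Y$ is finite. A class in $\mathsf Q$ has finite dimension [3, Theorems 5.4 and 5.6], and a class of finite dimension lies in $\mathsf C$ [3, Theorems 4.10 and 4.19]. So all entries agree on such classes.

Strictness follows from Theorem 4.2. ∎

Say that a quantum learner has *storage time* $\Delta$ if it retains only classical data at the end of rounds $\Delta,2\Delta,\dots$.

**Corollary 4.5 (Lower bound on the expected regret for bounded storage time).** *Let $B=\lfloor T/\Delta\rfloor\ge6$. Every quantum learner for $\mathcal H^\star$ with storage time $\Delta$ has worst-case expected regret at least $B/16$ against white-box adversaries.*

*Proof.* Let $\rho\ge0$ bound the regret of such a learner $Q$. We build a memoryless learner $Q'$ for horizon $B$, each round of which simulates $\Delta$ rounds of $Q$. In the first $\Delta-1$ of them, $Q'$ supplies the quantum example of the uniform distribution on $K$ decoys. In the last, it plays the hypothesis of $Q$ and passes on its own example.

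A white-box adversary for $Q'$ yields one for $Q$ that plays the decoy distribution in all other rounds. In each such round, $Q$ loses at least $1-1/K$ and every hypothesis loses at most 1. So $Q'$ has expected regret at most $\rho+T/K$.

Theorems 4.3(b) and 3.3 now give $B\le2\sqrt{(\rho+T/K)B}+1$. Letting $K\to\infty$, we obtain $\rho\ge(B-1)^2/(4B)\ge B/16$. ∎

### 4.4 Takeaways

The classical adversary wins on $\mathcal H^\star$ by excluding each drawn user from the active set. Against the learner of Theorem 4.2, no draw takes place, and the hypotheses say too little about any one example for the attack to work. The argument relies on the model's requirement that the adversary send the pure state $\sum_z\sqrt{D_t(z)}|z\rangle$. An adversary allowed to keep an entangled copy of $z$ could measure it and run the classical attack.

Theorem 4.4 also limits what quantum examples can do. Interference and joint measurements never make a class learnable that a classical learner with hidden draws could not learn. For learnability, the whole benefit of quantum examples is secrecy of the sample, which quantum memory preserves even when the learner's state is known.

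## 5 Conclusion

The classical and quantum online models of [3] have different learnable classes. The difference already appears at multiclass Littlestone dimension 2, where the regret can be $T$ in one model and $\tilde O(\sqrt T)$ in the other. We leave three questions open.

- Is there a combinatorial dimension that characterizes $\mathsf C$?
- Is the loss from $\rho$ to $\sqrt{\rho T}$ in Theorem 4.3(a) necessary? If so, interference can improve the rate of learning, although it cannot change learnability.
- What is the optimal regret on $\mathcal H^\star$ at each storage time $\Delta$? In particular, can the factor $\log^{3/2}T$ be removed when $\Delta=T$?
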